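# Safe Rankings Favor the Fewer: Algorithmic Gatekeeping with Strategic Websites on a Binary Issue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popularity rankings send more traffic to a claim when fewer websites carry it. Germano and Sobbrio (2018) discovered this *advantage of the fewer* and identified it as a channel for misinformation. We show that it becomes a safeguard when websites choose their reports to attract traffic. We consider a binary issue, a large number of websites that know their audience, and naive individuals with arbitrary biases whose clicks are positively related to the truth. A ranking rule is *safe* if it does at least as well as random ranking in every equilibrium of every such environment. Among continuous rules that treat websites anonymously, including rules that read content or personalize, the safe ones are exactly those that promote only the side with more clicks per website under random ranking. Every safe rule that alters traffic shares therefore has an advantage of the fewer. We also determine the best safe outcome, which one family of content-blind algorithms approaches in both states of every environment. If a website's private signal is at least as informative as one click, no safe rule improves on random ranking. Otherwise, the best safe outcome matches a gatekeeper who knows the truth in at least one state, and in both if the environment is symmetric.

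**Keywords:** Ranking Algorithm, Information Aggregation, Advantage of the Fewer, Strategic Websites, Robust Design, Misinformation.

## 1 Introduction

A search engine decides which answers to a question receive attention, usually without knowing which answer is true. It does observe clicks, but clicks reflect prejudice as well as information. A claim may attract most of them because it is correct or because people like it, and an algorithm that amplifies the leading claim amplifies both kinds. Is there any way of using clicks that can be trusted when the biases of the audience are unknown?

Germano and Sobbrio (2018), henceforth GS, study a gatekeeper that ranks websites by popularity. They find an *advantage of the fewer* (AOF): a claim carried by fewer websites concentrates its audience, rises in the ranking, and ends up with more total traffic. A few false websites can thus thrive, and ranking by popularity can be worse than ranking at random. GS raise the possibility of correcting for the effect. Germano, Gómez and Le Mens (2019), who confirm it experimentally, recommend making rankings neutral to the number of items on each side.

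In these models the content of websites is given. We keep the click model of GS, allow arbitrary biases, and let websites choose the report that maximizes their expected traffic. We then compare all anonymous ranking rules whose outcome is continuous in the share of websites on each side. A rule is *safe* if no equilibrium of any environment makes it less accurate than random ranking. We obtain three main results.

First, a rule is safe if and only if it shifts traffic only toward the side that has few websites relative to its demand (Theorem 1). The popularity ranking of GS, at their baseline or a weaker attention bias, is safe. Every rule that removes AOF is unsafe, unless it reproduces the traffic shares of random ranking.

An example conveys the mechanism. Suppose that under random ranking a claim draws 80% of clicks when true and 70% when false. Counting clicks by side favors the claim in both states. Now let websites without private information choose sides under a popularity ranking. If fewer than 70% carried the claim, carrying it would pay in both states. If more than 80% did, it would pay in neither. The equilibrium share lies between the two numbers. A website carrying the claim is then more popular than a rival exactly when the claim is true. Competition builds the audience's bias into the number of websites, and dividing by that number removes it.

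Second, there is a best safe outcome (Theorem 2). It is approached by showing a random ranking to a vanishing share of individuals and ranking websites steeply by those individuals' clicks. This algorithm reads no content and knows no parameters. In the limit it does at least as well as every safe rule, in both states of every environment. Safe rules can help only when a website's private signal cannot reproduce the information in a single click. In that case the limit matches a gatekeeper who knows the truth in at least one state, and in both states of a symmetric environment.

Third, personalization cannot improve on this outcome, and fully personalized popularity ranking is unsafe (Corollary 3).

Two caveats are in order. Our websites maximize traffic and know how their audience behaves in each state. Section 6 shows how far these assumptions can be relaxed. Also, the characterization concerns binary issues and gatekeepers that neither solicit additional messages from websites nor discriminate among them in advance. With three claims and privately informed websites, we show that only random ranking is safe.

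**Related Literature.** The closest idea is the "surprisingly popular" method of Prelec, Seung and McCoy (2017), which selects the answer given more often than respondents predict. That a forecast of popularity separates the two states is their insight. Baillon (2017) and Chen, Mueller-Frank and Pai (2021) develop related mechanisms. Here nobody is asked for a forecast. The supply of content serves as one, and it responds to the ranking it informs. To our knowledge, this reading of AOF, the characterization of safe rules and the optimal rule are new.

Our websites share a prize among those who make the same report, as in forecasting contests and parimutuel markets (Ottaviani and Sørensen, 2006, 2009). The disappearance of the ranking's value when they are well informed is reminiscent of Grossman and Stiglitz (1980). Work on strategic content providers, such as Ben-Porat and Tennenholtz (2018) and Zhu, Cheung and Xie (2025), studies topic or quality choice without an unknown state to be learned.

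On the dynamics, Zhu, Cheung and Xie (2023) show that popularity processes of our type maximize a concave objective, and Appendix A uses this approach. Arieli, Babichenko and Mueller-Frank (2021) obtain complete learning by naive probability matchers, a dynamic that arises endogenously in Section 4.2. Dasaratha and He (2026) improve learning from viral content by keeping early feeds unbiased, with content given exogenously. Reserving some individuals for unbiased observation also appears in Sgroi (2002) and Radlinski and Joachims (2006).

Section 2 presents the model. Section 3 characterizes safe rules, and Section 4 studies asymptotic learning. Section 5 treats personalization, Section 6 robustness, and Section 7 concludes. All proofs are in the Appendix.

## 2 The Model

### 2.1 Information Structure

The state is $\omega\in\{0,1\}$, with prior probabilities $\pi_1=\pi\in(0,1)$ and $\pi_0=1-\pi$. Each of $M$ websites observes a private signal. Given $\omega$, the signals are independent with an arbitrary common law $Q_\omega$. An additional, inconclusive signal shared by all websites can be absorbed into the prior.

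### 2.2 Information Sources

Each website $m$ chooses a report $y_m\in\{0,1\}$ before any search takes place. The fraction $\ell$ of websites reporting 1 is the *supply*. A strategy $\sigma$ maps signals to probabilities of reporting 1, so the feasible pairs of reporting probabilities in the two states form the set

$$Z=\Big\{\Big(\int\sigma\,dQ_0,\int\sigma\,dQ_1\Big):\ 0\le\sigma\le1\Big\}.$$

This set is compact and convex, and it contains $(c,c)$ for every $c\in[0,1]$. It equals this diagonal when $Q_0=Q_1$, in which case we call websites *uninformed*.

### 2.3 Individuals

Individuals $t=1,2,\dots$ arrive in sequence. Individual $t$ attaches value $v_t\in[0,1]$ to report 1 and $1-v_t$ to report 0. Given $\omega$, these values are independent with law $G_\omega$, and independent of the websites' signals. They may reflect any mixture of evidence and bias.

As in GS, the value of a report is divided equally among the websites carrying it. Let $v^*_{t,m}$ be the part assigned to $m$. Facing a ranking $r_t$, which is a strictly positive probability vector, the individual clicks on $m$ with probability

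$$\rho_{t,m}=\frac{r_{t,m}^\alpha\,v^*_{t,m}}{\sum_{m'}r_{t,m'}^\alpha\,v^*_{t,m'}},\tag{1}$$

where $\alpha>0$ is the attention bias. The baseline of GS is $\alpha=1$.

An *audience* is any law $G$ on $[0,1]$ other than a point mass. If each website reporting 1 has $\tau$ times the ranking weight of each website reporting 0, report 1 receives the traffic share

$$h_G(\tau)=\mathbb E_G\Big[\frac{v\tau^\alpha}{v\tau^\alpha+1-v}\Big].\tag{2}$$

*Random ranking* keeps all weights equal. Its traffic share $a(G)=h_G(1)=\mathbb E_G[v]\in(0,1)$ is the *demand* for report 1. Individuals with $v\in\{0,1\}$ are *committed*, and the others are *persuadable*. The function $h_G$ is continuous and nondecreasing, and strictly increasing if persuadable individuals have positive mass. Its limits at $0$ and $\infty$ are

$$\underline x(G)=G(\{1\}),\qquad \overline x(G)=1-G(\{0\}).$$

When both reports are available, no ranking can move traffic outside these bounds.

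### 2.4 Search Engine and Ranking Algorithm

We describe an algorithm by its outcome.

**Definition 1.** A *rule* is a function $F(\ell,G)\in[\underline x(G),\overline x(G)]$ that is continuous in $\ell\in(0,1)$. It gives the expected long-run traffic share of report 1. Websites making the same report expect equal parts of its traffic.

A rule may depend on the reports and on the whole distribution of current preferences. The definition therefore allows algorithms that experiment, randomize, or read content. The gatekeeper does not know the state, the prior, the websites' signal laws, or how the audience would have behaved in the other state.

### 2.5 Search Environments

An *environment* is a list $\langle\pi;Q_0,Q_1;G_0,G_1\rangle$, known to the websites. Write $a_\omega=a(G_\omega)$. Our only assumption relating clicks to the truth is

$$a_0<a_1.$$

The difference may be arbitrarily small, and most individuals may prefer the same report in both states.

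We work in the large-market limit, which Section 6.1 derives from the game with finitely many websites. If report 1 has supply $\ell$ and traffic $x$, a website's gain from reporting 1 rather than 0 is proportional to

$$d(x,\ell)=\frac x\ell-\frac{1-x}{1-\ell}=\frac{x-\ell}{\ell(1-\ell)}.$$

This is strictly increasing in $x$ and strictly decreasing in $\ell$.

**Definition 2.** An *equilibrium* is a pair of supplies $(\ell_0,\ell_1)\in Z\cap(0,1)^2$ such that, with $x_\omega=F(\ell_\omega,G_\omega)$ and $D_\omega=d(x_\omega,\ell_\omega)$,

$$\pi_0D_0(z_0-\ell_0)+\pi_1D_1(z_1-\ell_1)\le0\qquad\text{for all }z\in Z.\tag{3}$$

Condition (3) says that no website gains from another strategy. Following GS, *efficiency* is the probability that a click goes to a true report, $\mathcal P=\pi_1x_1+\pi_0(1-x_0)$. Under random ranking it equals $\mathcal P'=\pi_1a_1+\pi_0(1-a_0)$.

## 3 Safety and the Advantage of the Fewer

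**Definition 3.** A rule is *safe* if $\mathcal P\ge\mathcal P'$ in every equilibrium of every environment. It *favors the fewer* if, for every audience $G$,

$$F(\ell,G)\ge a(G)\ \text{ when }\ell<a(G),\qquad F(\ell,G)\le a(G)\ \text{ when }\ell>a(G).\tag{4}$$

The inequality $\ell<a$ is equivalent to $a/\ell>(1-a)/(1-\ell)$. So (4) allows the rule to promote a side only if that side has more clicks *per website* under random ranking.

Call websites *well informed* if $(a_0,a_1)\in Z$. This means that a website's private signal is at least as informative, in the sense of Blackwell (1953), as the side chosen in one click under random ranking.

**Theorem 1.** *For any rule $F$, the following are equivalent:*

*(a) $F$ is safe.*

*(b) In every equilibrium of every environment, $x_0\le a_0$ and $x_1\ge a_1$.*

*(c) $F$ favors the fewer.*

*Under a safe rule every environment has an equilibrium, which is unique if $F$ is nonincreasing in $\ell$. Moreover:*

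1. *If websites are well informed, the only equilibrium has $\ell_\omega=x_\omega=a_\omega$ in both states.*
2. *Otherwise, every equilibrium satisfies*
$$x_0\le a_0<\ell_0\le\ell_1<a_1\le x_1.\tag{5}$$

In case 2, each true website expects strictly more traffic than each false one, in both states. This holds even when most websites and most individuals are on the false side.

In case 1, websites know enough to match supply to demand state by state. All of them are then equally popular, and a safe gatekeeper has nothing to act on.

The necessity of (c) rules out the proposed corrections of AOF.

**Corollary 1.** *If $F$ is safe and $F(\cdot,G)$ is nondecreasing, then $F(\cdot,G)\equiv a(G)$. In particular, the only safe rule that is neutral to the number of websites on each side is random ranking.*

Consider now the *popularity ranking* of GS. Starting from the uniform ranking, and for some $\kappa>0$, it updates by

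$$r_{t+1}=r_t+\frac{f_t-r_t}{\kappa+t}.$$

The feedback $f_t$ may be the vector $\rho_t$, as in GS, or the indicator vector of the realized click.

**Proposition 1.** *Let $\alpha\le1$ and suppose both reports are available. Under popularity ranking, the traffic share of report 1 converges almost surely to the unique maximizer $F^{\rm pop}(\ell,G)$ over $[0,1]$ of*

$$u(x)=\frac1\alpha\,\mathbb E_G\log\Big[v\Big(\frac x\ell\Big)^\alpha+(1-v)\Big(\frac{1-x}{1-\ell}\Big)^\alpha\Big].\tag{6}$$

*$F^{\rm pop}$ is a safe rule and is nonincreasing in $\ell$. It satisfies (4) strictly when $G$ has persuadable individuals.*

To compare with the negative findings of GS, take their specification. The prior is uniform and websites have binary signals of accuracy $q\in(\frac12,1)$. Values are $v=\gamma\xi+(1-\gamma)\zeta$, where $0<\gamma<1$. The binary signal $\xi$ equals the state with probability $p\in(\frac12,1)$. Independently, $\zeta$ equals the majority report with probability $\mu\in(\frac12,1]$. Each website takes the majority as given. When the majority is right, random ranking has efficiency $A=\gamma p+(1-\gamma)\mu$.

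**Corollary 2.** *In this specification, with $\alpha\le1$, popularity ranking has exactly one equilibrium in which a strict majority of websites is right in both states. In it, a fraction $\min\{q,A\}$ of websites is right. Efficiency exceeds $A$ if $q<A$ and equals $A$ otherwise. If websites instead report their signals, efficiency is below $A$ exactly when $q>A$.*

In a large market, therefore, the loss identified by GS occurs precisely where sincere reporting is not an equilibrium.

## 4 Safe Rankings and Asymptotic Learning

### 4.1 The Best Safe Outcome

Safety fixes the direction in which a rule may shift traffic, but not how far. The effect of shifting further is not immediate, because websites respond and can erode the difference in popularity on which the rule relies.

For $\beta>0$, define the *audited ranking* as follows. At dates that are perfect squares, show the uniform ranking and record the click. At all other dates, set $r_{t,m}$ proportional to $c_{t,m}^{\beta}$, where $c_{t,m}$ is one plus the number of recorded clicks on $m$. Appendix A shows that the resulting rule is

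$$F^\beta(\ell,G)=h_G\bigg(\Big[\frac{a(G)}{\ell}\cdot\frac{1-\ell}{1-a(G)}\Big]^\beta\bigg).\tag{7}$$

Write $\underline x_0=\underline x(G_0)$ and $\overline x_1=\overline x(G_1)$. These are the *omniscient bounds*: with both reports available, even a gatekeeper who knew the state could do no better. An environment is *symmetric* if exchanging the labels 0 and 1 leaves it unchanged.

**Theorem 2.** *Fix any $\alpha>0$ and any environment. The audited ranking is safe and has a unique equilibrium. Its equilibrium traffic converges to a limit $(x_0^*,x_1^*)$ as $\beta\to\infty$, and:*

1. *Every equilibrium of every safe rule satisfies $x_0\ge x_0^*$ and $x_1\le x_1^*$.*
2. *If websites are not well informed, then $x_0^*=\underline x_0$ or $x_1^*=\overline x_1$. If the environment is also symmetric, both equalities hold.*
3. *If websites are uninformed, the efficiency of $x^*$ falls short of the omniscient level by exactly the distance from $\pi_1\overline x_1+\pi_0\underline x_0$ to the interval $[a_0,a_1]$.*

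A designer who requires safety thus faces no trade-off between states or between environments, and gains nothing in the long run from reading content.

For example, suppose that nobody is committed and websites are uninformed. The limiting share of clicks on false reports is then the distance from the prior $\pi$ to $[a_0,a_1]$. It is zero whenever $a_0\le\pi\le a_1$.

In the running calibration of GS ($p=0.55$, $\mu=0.9$, $\gamma=0.33$, $q=0.7$), we have $q<A$, and sincere reporting is an equilibrium under the audited ranking. Efficiency rises from $A=0.7845$ under random ranking toward the omniscient level $1-(1-p)(1-\mu)=0.955$.

### 4.2 Complete Learning under Popularity Ranking

Ordinary popularity ranking can also reach the omniscient level.

**Proposition 2.** *Let $\alpha=1$. Suppose $v_t$ is the posterior probability of state 1 given an informative but never conclusive private signal. The unique equilibrium under popularity ranking has $\mathcal P=1$ if and only if websites are uninformed.*

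Every click incorporates the common prior, so feedback through the ranking would count the prior repeatedly. Uninformed websites enter in proportion to the prior, and AOF cancels the repetition exactly. The resulting dynamic is the one that Arieli, Babichenko and Mueller-Frank (2021) show to learn even from bounded signals. Any private information on the part of websites disturbs the cancellation.

## 5 Personalized Ranking

Let an audience also specify observable group labels, on which rankings may depend. A rule still gives the total traffic share of report 1. Theorems 1 and 2 and their proofs are unchanged. *Fully personalized popularity ranking* runs a separate popularity ranking for each group.

**Corollary 3.** *No safe personalized rule improves on $x^*$ in either state. For $\alpha\le1$, fully personalized popularity ranking is unsafe, even with two groups.*

Supply adjusts to the bias of the audience as a whole. A separate ranking for each group compares that common supply with the group's own demand, and so treats a difference in tastes as evidence.

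## 6 Robustness

### 6.1 Finitely Many Websites

Consider the game among $M$ websites in which report 1 receives traffic $F(L/M,G_\omega)$ when $L$ of them choose it, with $F(0,G)=0$ and $F(1,G)=1$. This is the exact long-run payoff structure under both the popularity ranking and the audited ranking.

**Proposition 3.** *Fix a safe rule and an environment. A Bayes–Nash equilibrium exists for every $M$. For every $\varepsilon>0$ and all sufficiently large $M$, each Bayes–Nash equilibrium, symmetric or not, has expected supply and traffic in both states within $\varepsilon$ of those of an equilibrium in Definition 2.*

For safe rules, requiring both reports to be supplied in Definition 2 is therefore no restriction.

### 6.2 Departures from the Benchmark

**Proposition 4.**

1. *(Uncertain audience) Suppose the audience is random given $\omega$, independently of the websites' signals. Suppose its demand is at most $b_0$ in state 0 and at least $b_1>b_0$ in state 1. Under a safe rule, expected equilibrium traffic satisfies $x_0\le b_0$ and $x_1\ge b_1$.*
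2. *(Non-strategic websites) Suppose a fraction $\lambda$ of websites report in an arbitrary state-dependent way. If $\lambda\le a_1-a_0$, every equilibrium of a safe rule has $x_0\le a_0$ and $x_1\ge a_1$. For any larger $\lambda$, false websites can be the more popular ones in some state.*
3. *(Other click models) Suppose demand $a_\omega(\ell)$ depends on supply, with $a_0(\ell)<a_1(\ell)$ for each $\ell$. Suppose traffic is at least $a_\omega(\ell)$ when $\ell\le a_\omega(\ell)$, and at most $a_\omega(\ell)$ when $\ell\ge a_\omega(\ell)$. Then every equilibrium with $\ell_0\le\ell_1$ has $x_0\le a_0(\ell_0)$ and $x_1\ge a_1(\ell_1)$.*

By part 1, the loss relative to random ranking in each state is at most the width of the websites' uncertainty about demand in that state.

### 6.3 Smaller Classes of Environments

The necessity of (4) does not depend on pairing unrelated audiences. Call an audience *rich* if it has persuadable individuals and individuals committed to each side.

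**Proposition 5.** *Consider only environments in which both audiences are rich, $G_1$ first-order stochastically dominates $G_0$, and website signals have bounded likelihood ratios. If a rule has $\mathcal P\ge\mathcal P'$ in all their equilibria, it satisfies (4) at every rich audience.*

### 6.4 More Than Two Claims

Let there be $K$ states and reports, with values $v$ in the simplex. Let $a_j(\omega)=\mathbb E_\omega[v_j]>0$ be the demand for report $j$. We replace $a_0<a_1$ by

$$\frac{a_j(j)}{a_k(j)}>\frac{a_j(\omega)}{a_k(\omega)}\qquad\text{for all }k\ne j,\ \omega\ne j.\tag{8}$$

In the *lottery version* of the audited ranking, the algorithm draws a website at each non-audit date $t$ with probability proportional to $c_{t,m}^{1+\beta}$. That website receives weight $1-1/t$, and the others share the rest equally.

**Proposition 6.**

1. *Suppose (8) holds, websites are uninformed, and all values are almost surely positive. The lottery version has an equilibrium with all reports supplied. In every such equilibrium and every state, the true report has strictly the most traffic per website, and more total traffic than under random ranking.*
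2. *Let $K=3$, and allow private website signals and committed individuals. Then random ranking is the only rule that is safe over all environments satisfying (8).*

## 7 Conclusions

With given content, the advantage of the fewer rewards a claim for being rare. With traffic-seeking websites, it rewards a claim for attracting more clicks than websites expected. On a binary issue, this is the only basis on which an anonymous gatekeeper can safely shift attention, and a ranking built from a small random sample approaches the best safe outcome.

Whether the effect should be corrected thus depends on how content is supplied. The concerns of GS apply when the number of websites on each side is insensitive to traffic. When that number responds to traffic, neutralizing it discards what the gatekeeper could have learned about the audience's bias. Gatekeepers that solicit forecasts from websites, or use their records across issues, are outside our class and may do better.

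# APPENDIX

## A Long-Run Traffic

Fix an audience $G$ with demand $a$. Suppose $L$ websites report 1, where $0<L<M$, and let $\ell=L/M$.

**Audited ranking.** By the strong law, $c_{t,m}$ divided by the number of audits tends to $a/L$ if $y_m=1$, and to $(1-a)/(M-L)$ otherwise. Outside audits, the conditional probability of a click on report 1 therefore tends to (7). Audits have density zero. The strong law for bounded martingale differences gives the same limit for the realized traffic share.

**Popularity ranking, $\alpha\le1$.** The bracket in (6) is positive and concave in $x\in(0,1)$. It is strictly concave if $\alpha<1$. If $\alpha=1$, it is affine and nonconstant unless $v=\ell$. Since $G$ is not a point mass, $u$ is strictly concave. By Fatou's lemma it is upper semicontinuous on $[0,1]$, allowing the value $-\infty$ at the endpoints. So it has a unique maximizer $\hat x$, and $u(\hat x)\ge u(\ell)=0$.

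Define the concave function

$$U(r)=\frac1\alpha\,\mathbb E_G\log\sum_m r_m^\alpha v_m^*.$$

At a strictly positive ranking, $\partial_mU(r)=\hat\rho_m(r)/r_m$, where $\hat\rho_m(r)$ is the expectation of (1). In particular, $\nabla U(r)\cdot r=1$.

Let $X(r)$ be the total weight on report 1. Jensen's inequality within each side gives $U(r)\le u(X(r))-\log M$, with equality if weights are equal within each side. Let $\hat r$ be the vector with equal weights within each side and $X(\hat r)=\hat x$. By concavity,

$$\nabla U(r)\cdot\hat r-1\ \ge\ U(\hat r)-U(r)\ \ge\ u(\hat x)-u(X(r)).\tag{A.1}$$

Write $r_t=S_t/T_t$, where $S_t=\kappa r_1+\sum_{s<t}f_s$ and $T_t=\kappa+t-1$, and let $X_t=X(r_t)$. The digamma function $\psi$ is increasing and concave, with $\psi(s+1)-\psi(s)=1/s$. Hence $\psi(s+f)-\psi(s)\ge f/s$ for $f\in[0,1]$. Put

$$W_t=\sum_m\hat r_m\big(\psi(T_t)-\psi(S_{t,m})\big)\ge0.$$

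Under either form of feedback, the conditional mean of $f_t$ given the past is $\hat\rho(r_t)$. By (A.1),

$$\mathbb E_t[W_{t+1}-W_t]\le\frac{1-\nabla U(r_t)\cdot\hat r}{T_t}\le-\frac{u(\hat x)-u(X_t)}{T_t}.$$

Summing expectations shows that $\sum_t(u(\hat x)-u(X_t))/T_t<\infty$ almost surely.

Fix $\delta>0$. The sum of $1/T_t$ over dates with $|X_t-\hat x|\ge\delta$ is then finite. Since $\sum_t1/T_t=\infty$, the process comes within $\delta$ of $\hat x$ infinitely often. Since $|X_{t+1}-X_t|\le1/T_t$, each return from distance at least $2\delta$ adds at least $\delta$ to the finite sum. There are thus finitely many such returns, and $X_t\to\hat x$.

Finally, $X_t$ differs by $O(1/t)$ from the average feedback on report 1. That average differs from the realized traffic share by an average of bounded martingale differences. So the traffic share also tends to $\hat x$.

## B Proofs

We begin with a consequence of the websites' incentives alone.

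**Lemma 1.** *If $\ell\in Z\cap(0,1)^2$ and numbers $D_0,D_1$ satisfy (3), then one of the following holds:*

*(i) $D_0=D_1=0$;*

*(ii) $D_0<0<D_1$ and $\ell_0\le\ell_1$;*

*(iii) $D_1<0<D_0$ and $\ell_1\le\ell_0$.*

**Proof.** Suppose (i) fails. Taking $z=(1,1)$ in (3) shows that some $D_\omega$ is negative. Taking $z=(0,0)$ shows that the other is positive. If $D_0<0<D_1$ and $\ell_1<\ell_0$, then $z=(c,c)$ with $\ell_1<c<\ell_0$ makes both terms of (3) positive, which is impossible. The other case is symmetric. ∎

We also record a comparison inequality. If $(\ell,D)$ and $(\ell',D')$ both satisfy (3), then testing each against the other and adding gives

$$\sum_\omega\pi_\omega(D_\omega-D'_\omega)(\ell'_\omega-\ell_\omega)\le0.\tag{B.1}$$

**Proof of Theorem 1.**

*(c) implies (b).* By (4) and continuity, $F(a(G),G)=a(G)$. Thus $D_\omega$ has the same sign as $a_\omega-\ell_\omega$. Case (iii) of Lemma 1 would give $\ell_1>a_1>a_0>\ell_0$ together with $\ell_1\le\ell_0$, so it cannot occur. Case (i) gives $\ell_\omega=x_\omega=a_\omega$. Case (ii) gives (5). Both imply (b).

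*(b) implies (a).* This is immediate.

*(a) implies (c).* Suppose that $\ell>a=a(G)$ and $x=F(\ell,G)>a$. Choose

$$b\in(\ell,1)\ \text{ if }x<\ell,\qquad b=\ell\ \text{ if }x=\ell,\qquad b\in(a,\ell)\ \text{ if }x>\ell.$$

In each case $b>a$, and some $\pi\in(0,1)$ satisfies $\pi b+(1-\pi)x=\ell$. Take this prior, uninformed websites, $G_0=G$, and $G_1$ equal to the Bernoulli law with mean $b$. All individuals in state 1 are committed, so $F(\ell,G_1)=b$. At supply $(\ell,\ell)$ we have $\pi_0D_0+\pi_1D_1=0$. As $Z$ is the diagonal, this is an equilibrium. It has

$$\mathcal P-\mathcal P'=-(1-\pi)(x-a)<0.$$

A violation of (4) with $\ell<a$ is treated in the same way with the states exchanged.

*Existence.* Let $F$ be safe, and define

$$\Phi(z)=\sum_\omega\pi_\omega\int_{a_\omega}^{z_\omega}d\big(F(s,G_\omega),s\big)\,ds.$$

By (4), each integral is at most $\int_{a_\omega}^{z_\omega}\frac{a_\omega-s}{s(1-s)}\,ds$. This bound is nonpositive and tends to $-\infty$ as $z_\omega$ tends to 0 or 1. Hence the continuously differentiable function $\Phi$ attains a maximum on $Z\cap(0,1)^2$. Since $Z$ is convex, the first-order condition at the maximum is (3).

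*Uniqueness.* If $F$ is nonincreasing, then $d(F(s,G_\omega),s)$ is strictly decreasing in $s$. Two distinct equilibria would make the left side of (B.1) positive.

*Parts 1 and 2.* In case (i), $(a_0,a_1)=(\ell_0,\ell_1)\in Z$. In case (ii), $z=(a_0,a_1)$ would make both terms of (3) positive, so $(a_0,a_1)\notin Z$. Thus case (i) occurs exactly when websites are well informed. ∎

**Proof of Corollary 1.** For $\ell<a$, we have $a\le F(\ell,G)\le F(a,G)=a$. The case $\ell>a$ is symmetric. ∎

**Proof of Proposition 1.** Convergence is proved in Appendix A. Differentiating (6) gives

$$u'(x)=\frac1{x(1-x)}\bigg[h_G\Big(\frac{x(1-\ell)}{(1-x)\ell}\Big)-x\bigg].$$

This is strictly decreasing in $x$, and continuous and nonincreasing in $\ell$. Hence the maximizer is continuous and nonincreasing in $\ell$. If $\ell<a$, the argument of $h_G$ at $x=a$ exceeds one. Then $u'(a)\ge0$ and $F^{\rm pop}\ge a$, both strictly when there are persuadable individuals. The case $\ell>a$ is symmetric. Safety follows from Theorem 1. ∎

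**Proof of Corollary 2.** Fix the audiences generated by a correct majority. They define a symmetric environment with $(a_0,a_1)=(1-A,A)$, and its equilibrium is unique.

If $q\ge A$, garbling the signal produces $(a_0,a_1)$, so part 1 of Theorem 1 applies. If $q<A$, sincere supply $(1-q,q)$ gives $D_1=-D_0>0$. It maximizes $z_1-z_0$ over $Z$, and so satisfies (3). In both cases the majority is indeed right.

Under sincere reporting, efficiency is $F^{\rm pop}(q,G_1)$. The audience has persuadable individuals, so $F^{\rm pop}(q,G_1)-A$ has the sign of $A-q$ by Proposition 1. ∎

**Proof of Theorem 2.** The function (7) is continuous and nonincreasing in $\ell$, and equals $a(G)$ at $\ell=a(G)$. Safety and uniqueness follow from Theorem 1. If websites are well informed, every safe rule yields $x=(a_0,a_1)$ and there is nothing more to prove. Assume they are not.

Let $(\ell^*,x^*)$ be any limit point of the equilibrium supplies and traffic as $\beta\to\infty$. By (5), $a_0\le\ell_0^*\le\ell_1^*\le a_1$. Also $\ell^*\in Z$, and (3) holds in the limit with $D^*_\omega=d(x_\omega^*,\ell_\omega^*)$. From (7),

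$$\ell_0^*>a_0\ \Rightarrow\ x_0^*=\underline x_0,\qquad \ell_1^*<a_1\ \Rightarrow\ x_1^*=\overline x_1.\tag{B.2}$$

At least one of these premises holds, because $(a_0,a_1)\notin Z$.

*Part 1.* Let $(\ell,x)$ be an equilibrium outcome of any safe rule. It satisfies (5), with $D_0<0<D_1$. We show that $x_1^*\ge x_1$.

If $\ell_1^*<a_1$, this follows from (B.2). Otherwise $\ell_1^*=a_1>\ell_1$, and $x_0^*=\underline x_0\le x_0$. Apply (3) for $\ell$ at $z=\ell^*$. Its state-1 term is positive, so its state-0 term is negative, which means $\ell_0^*>\ell_0$. Thus $\ell^*$ exceeds $\ell$ in both states.

If $x_1^*<x_1$, the monotonicity of $d$ would give $D^*_\omega<D_\omega$ in both states, contradicting (B.1). Hence $x_1^*\ge x_1$. A symmetric argument gives $x_0^*\le x_0$.

This comparison applies to each $F^\beta$ itself. Therefore $x_1^*$ is the supremum over $\beta$ of equilibrium traffic in state 1, and $x_0^*$ is the infimum in state 0. All limit points have the same traffic, which proves convergence.

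*Part 2.* The first claim follows from (B.2). In a symmetric environment the unique equilibrium of $F^\beta$ is symmetric. Then $x_0^*=1-x_1^*$ and $\underline x_0=1-\overline x_1$, so each equality implies the other.

*Part 3.* With uninformed websites, supply is a single number $\ell^*\in[a_0,a_1]$, and (3) reads $\ell^*=\pi_1x_1^*+\pi_0x_0^*$. Let $w=\pi_1\overline x_1+\pi_0\underline x_0$. The shortfall is $e_0+e_1$, where $e_0=\pi_0(x_0^*-\underline x_0)$ and $e_1=\pi_1(\overline x_1-x_1^*)$. Also $\ell^*-w=e_0-e_1$. By (B.2), there are three cases:

- If $e_0>0$, then $\ell^*=a_0$ and $e_1=0$, so the shortfall is $a_0-w>0$.
- If $e_1>0$, then $\ell^*=a_1$ and $e_0=0$, so the shortfall is $w-a_1>0$.
- If both vanish, then $w=\ell^*\in[a_0,a_1]$. ∎

**Proof of Proposition 2.** Bayes' rule gives $a_1-a_0=\operatorname{Var}(v)/(\pi(1-\pi))>0$ and

$$\mathbb E_{G_1}\Big[\frac{1-v}v\Big]=\frac{1-\pi}\pi,\qquad \mathbb E_{G_0}\Big[\frac v{1-v}\Big]=\frac\pi{1-\pi}.$$

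In state 1, monotone convergence yields

$$u'(1^-)=1-\frac\ell{1-\ell}\cdot\frac{1-\pi}\pi.$$

So $F^{\rm pop}(\ell,G_1)=1$ exactly when $\ell\le\pi$. Symmetrically, $F^{\rm pop}(\ell,G_0)=0$ exactly when $\ell\ge\pi$. Every equilibrium has $\ell_0\le\ell_1$, so $\mathcal P=1$ holds exactly when the equilibrium is $(\pi,\pi)$.

At that supply, $\pi_1D_1=1$ and $\pi_0D_0=-1$. Condition (3) becomes $z_1\le z_0$ for all $z\in Z$. Applying it to both $\sigma$ and $1-\sigma$ shows that it is equivalent to $Q_0=Q_1$. ∎

**Proof of Corollary 3.** The first claim is part 1 of Theorem 2. For the second, take two groups of equal size. The first is entirely committed and has demand $a'$. The second has an audience $G''$ with persuadable individuals and demand $a''>a'$. Total demand is $a=(a'+a'')/2$. For $\ell\in(a,a'')$, Proposition 1 gives total traffic

$$\tfrac12a'+\tfrac12F^{\rm pop}(\ell,G'')>a.$$

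This violates (4). ∎

**Proof of Proposition 3.** Each website chooses a point $z^m$ in the compact convex set $Z$. Its payoff is continuous in the profile and affine in $z^m$. An equilibrium exists by Kakutani's theorem.

Fix an equilibrium for each $M$. Let $N$ be the number of websites other than $m$ that report 1, and put

$$D^m_\omega=\mathbb E\bigg[\frac{F((N+1)/M,G_\omega)}{(N+1)/M}-\frac{1-F(N/M,G_\omega)}{1-N/M}\ \bigg|\ \omega\bigg].$$

By conditional independence, optimality for $m$ means that (3) holds with $(z^m,D^m)$ in place of $(\ell,D)$. Take any subsequence along which $\frac1M\sum_mz^m$ converges to some $\ell\in Z$.

The integrand above is bounded in absolute value by $M$. By Hoeffding's inequality, a fixed deviation of $N/M$ from $\ell_\omega$ has exponentially small probability, uniformly in $m$. Using continuity and (4), we obtain, uniformly in $m$,

$$D^m_\omega\to\begin{cases}+\infty&\text{if }\ell_\omega=0,\\ d(F(\ell_\omega,G_\omega),\ell_\omega)&\text{if }0<\ell_\omega<1,\\ -\infty&\text{if }\ell_\omega=1.\end{cases}$$

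Suppose $B=\{\omega:\ell_\omega\in\{0,1\}\}$ is nonempty. The average over $m$ of $\sum_{\omega\in B}|z^m_\omega-\ell_\omega|$ tends to zero, so we can select websites for which this sum tends to zero. Test their optimality conditions at $z=(\frac12,\frac12)$. Each term with $\omega\in B$ tends to $+\infty$, and any other term stays bounded. This is a contradiction.

Hence $\ell$ is interior. Averaging the optimality conditions over $m$ and taking limits gives (3). Moreover $L/M\to\ell_\omega$ in probability in state $\omega$, so expected traffic tends to $F(\ell_\omega,G_\omega)$. Since the equilibria and the subsequence were arbitrary, the claim follows by compactness. ∎

**Proof of Proposition 4.**

*Part 1.* Condition (3) holds with $x_\omega=\mathbb E[F(\ell_\omega,G)\mid\omega]$. Suppose $x_0>b_0$. By (4), $\ell_0<b_0$, so $D_0>0$. Lemma 1 gives $D_1<0$ and $\ell_1\le\ell_0<b_1$. But then (4) gives $x_1\ge b_1>\ell_1$, so $D_1>0$, a contradiction. State 1 is symmetric.

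*Part 2.* Let $e\in[0,1]^2$ be the supply of the non-strategic websites. Equilibrium is condition (3) over the set $\lambda e+(1-\lambda)Z$. Write $\ell=\lambda e+(1-\lambda)w$, and suppose $\ell_0<a_0$, so that $D_0>0$.

If $D_1\ge0$, replace $w$ by $(1,1)$. This weakly raises supply in state 1. It raises supply in state 0 to at least $1-\lambda>a_0>\ell_0$, which violates (3).

If $D_1<0$, then $\ell_1-\ell_0>a_1-a_0\ge\lambda$, so $w_1>w_0$. Replacing $w$ by $(c,c)$ with $w_0<c<w_1$ violates (3).

Thus $\ell_0\ge a_0$ and $x_0\le a_0$. State 1 is symmetric. For sharpness, let $e=(0,1)$ and let the strategic websites be uninformed. Then $\ell_1-\ell_0=\lambda>a_1-a_0$, so $\ell_1>a_1$ or $\ell_0<a_0$.

*Part 3.* Here $D_\omega$ has the sign of $a_\omega(\ell_\omega)-\ell_\omega$. Case (iii) of Lemma 1 would force $\ell_0=\ell_1=\ell$ and $a_1(\ell)<\ell<a_0(\ell)$, which is impossible. Cases (i) and (ii) give the claim. ∎

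**Proof of Proposition 5.** Fix a rich $G$ with demand $a$. For $\eta\in(0,1)$, let $G^\eta=(1-\eta)G+\eta\delta_1$, where $\delta_1$ is the point mass at 1. This audience is rich, dominates $G$, and has higher demand. At any rich audience, $F$ is bounded away from 0 and 1, so it has an interior fixed point in $\ell$.

Suppose first that $F(\ell,G)=\ell>a$. Take $G_0=G$ and $G_1=G^{1/2}$, and let $\ell'$ be a fixed point for $G_1$. Give websites a binary signal that equals 1 with probability $\ell$ in state 0 and $\ell'$ in state 1. Reporting the signal is an equilibrium, because $D_0=D_1=0$. For small $\pi$ it has $\mathcal P<\mathcal P'$. So $F(\cdot,G)$ has no fixed point above $a$. Since it is continuous and bounded away from 1, we get $F(\ell,G)<\ell$ for all $\ell>a$.

Suppose next that $a<x=F(\ell,G)<\ell$. Take $G_0=G$ and $G_1=G^\eta$ with $\eta>\ell$, so that $x_1=F(\ell,G_1)\ge\eta$. With uninformed websites and $\pi=(\ell-x)/(x_1-x)$, the supply $(\ell,\ell)$ is an equilibrium. The gain over random ranking in state 1 is at most $1-\eta$. As $\eta\to1$, the weighted loss in state 0 tends to $(x-a)(1-\ell)/(1-x)>0$. So $\mathcal P<\mathcal P'$ for $\eta$ near 1.

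This proves (4) for $\ell>a$. The other half follows by exchanging the states. ∎

**Proof of Proposition 6.**

*Part 1.* Since values are positive, the selected website is clicked with probability tending to one. As in Appendix A, long-run traffic per website on report $j$ is therefore

$$w_j(\omega)=\frac{x_j(\omega)}{\ell_j}=\frac{(a_j(\omega)/\ell_j)^{1+\beta}}{C_\omega(\ell)},\qquad C_\omega(\ell)=\sum_ka_k(\omega)^{1+\beta}\ell_k^{-\beta}.$$

An interior supply is an equilibrium exactly when $\sum_\omega\pi_\omega w_j(\omega)$ does not depend on $j$. This is the first-order condition for minimizing $\sum_\omega\pi_\omega\log C_\omega(\ell)$ on the simplex. That function diverges at the boundary, so an equilibrium exists.

If $w_j(j)\le w_k(j)$ for some $k\ne j$, then (8) gives $w_j(\omega)<w_k(\omega)$ for all $\omega\ne j$. This contradicts equal expected payoffs. So in state $j$, report $j$ has strictly the largest ratio of demand to supply. Since $x_k(j)/a_k(j)$ is proportional to $(a_k(j)/\ell_k)^\beta$, it is strictly largest at $k=j$. Both $x(j)$ and $a(j)$ sum to one, so $x_j(j)>a_j(j)$.

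*Part 2.* Suppose $x=F(\ell,G)\ne a(G)$ at an interior supply $\ell$. Label the reports so that $x_1<a_1(G)$, and let $G$ be the audience in state 1. In states 2 and 3, take entirely committed audiences with demands

$$a(2)=(\delta^2,\ 1-\delta-\delta^2,\ \delta),\qquad a(3)=(\delta^2,\ \delta,\ 1-\delta-\delta^2).$$

Condition (8) holds for small $\delta$. Give websites a signal in $\{1,2,3\}$ whose law is $\ell$ in state 1 and

$$\big(\tfrac43\delta^2,\ 1-4\delta-\tfrac43\delta^2,\ 4\delta\big)$$

in state 2. In state 3, exchange the last two entries.

If websites report their signals, traffic per website is $(\frac34,w,\frac14)$ in state 2 and $(\frac34,\frac14,w)$ in state 3, where $w\to1$ as $\delta\to0$. Consider the prior $(0,\frac12,\frac12)$. After signal 1, report 1 pays $\frac34$ and the other reports pay about $\frac58$. After signal 2 or 3, the matching report pays about 1 and the others pay at most $\frac34$. Thus reporting the signal is strictly optimal for small $\delta$.

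Fix such a $\delta$. Every signal has positive probability, so strict optimality persists when state 1 receives a small positive prior. In this equilibrium the rule matches random ranking in states 2 and 3 and does strictly worse in state 1. It is therefore unsafe. ∎
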